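# Beyond HotSketch: The Error of Hot-Feature Sketches with Few Non-Adaptive Memory Accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding compression framework CAFE relies on HotSketch, which hashes each feature to one bucket of $c$ slots and keeps the pointers of hot features there. We ask how far such a sketch can be improved. Buckets may be encoded arbitrarily, and each operation may access $d$ buckets determined by the feature and a random seed.

Consider $k$ hot features, $O(k)$ slots, error probability $2^{-L}$, and pointers of at least $L$ bits, with $k$ and the feature universe sufficiently large. With one access, the optimal bucket size is $c=\Theta(L)$. For $d\ge2$ with $d\log d\le\log L$, it is $c=\Theta(\log L/(d\log d))$ among sketches with balanced hashing, a condition that pairwise independent hashing meets. The upper bound is achieved by a new sketch, SplitSketch, using fully random hash functions.

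Our main result is the lower bound. For $d\ge2$ it tolerates a large free cache, and it extends to arbitrary hashing at the cost of a factor $d$ when pointers have at most $2^{\sqrt L}$ bits. In particular, with word-sized buckets and error $k^{-1/2}$, balanced non-adaptive sketches need $\Theta(\log\log k/\log\log\log k)$ accesses. For balanced sketches without a cache, the lower bound also holds when only a hot-or-cold answer is required.

## 1 Introduction

### 1.1 Background and Motivation

CAFE, by Zhang et al. [1], gives exclusive embeddings to features with large importance scores and lets the other features share. Every lookup passes through HotSketch, which decides whether the feature is hot and, if so, returns a pointer to its embedding. Such a sketch has three requirements.

- **Small memory.** It should use $O(k)$ slots for $k$ hot features.
- **Few accesses.** It should touch few buckets, at addresses known in advance, so that they can be fetched in parallel.
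- **Small error.** It should rarely lose a hot feature.

HotSketch makes one access. For a feature with a $1/k$ share of the total score, the distribution-free analysis in [1, §3.5.1] bounds the miss probability by about $k/((c-1)w)$, where $w$ is the number of buckets. At fixed memory, this is a constant for every $c$. We study how much any replacement could gain through larger buckets, more accesses, or better encodings.

### 1.2 Limitations of Prior Art

**Balls-into-bins bounds.** Two choices give maximum load $\Theta(\log\log k)$ [2]. Vöcking [3] showed that $d$ choices from any distribution give load $\Omega(\log\log k/d)$, and Kanizo et al. [5] bound overflow in terms of accesses. These lower bounds concern whole items placed in bins. A sketch can split items, mix them algebraically, and rewrite every bucket it touches. This freedom matters: splitting beats Vöcking's bound by a factor of order $\log d$.

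**Cell-probe bounds.** These allow arbitrary encodings, but the known ones do not cover our setting.

- Larsen, Nelson and Nguyen [6] treat non-adaptive streaming algorithms. Their proof uses deletions, and their bound is constant when the memory, the universe size and the inverse error are polynomially related.
- Larsen et al. [7] treat dictionaries whose addresses cannot depend on a random seed.
- Hu et al. [8], building on Yingchareonthawornchai and Zuzic, prove an $\Omega(\log\log k)$ bound for deterministic dictionaries. Their adversary inspects the data structure.

We know of no earlier superconstant access bound for randomized, insertion-only, non-adaptive tables with word-sized buckets, arbitrary encodings and polynomially small error.

### 1.3 Our Results and Method

Let the error be $\delta=2^{-L}$, with $L$ large. Assume $k\ge\delta^{-2}$, at least $k/\delta$ features, and pointers and slots of $\ell\ge L$ bits. Allow $\sigma k$ slots for a large constant $\sigma$, and no cache. The optimal bucket size is as follows, where balance is defined in Section 2.2.

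| Accesses | Hashing | Optimal $c$ |
|---|---|---|
| $d=1$ | arbitrary | $\Theta(L)$ |
| constant $d\ge2$ | arbitrary, with $\ell\le2^{\sqrt L}$ | $\Theta(\log L)$ |
| $d\ge2$, $d\log d\le\log L$ | $2^{\sqrt L}$-balanced | $\Theta\big(\log L/(d\log d)\big)$ |

For the lower bound, we first construct a *virtual* stream that overloads a set of buckets. Every encoding fails on it, by counting. This stream depends on the seed and need not respect the capacity $k$, so the failure is not yet a contradiction. However, we arrange it in a few rounds of disjoint updates, so that each answer depends on only $d^{O(cd)}$ updates. A legal random stream reproduces those updates with noticeable probability, and then reproduces the wrong answer.

### 1.4 Main Contribution

- We prove doubly exponential lower bounds on the miss probability, for balanced hashing (Theorem 4.5) and for arbitrary hashing (Theorem 4.6). Both allow a cache.
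- We extend the balanced bound, without a cache, to hot-or-cold detection and insertion-only filters (Theorem 4.7).
- We design SplitSketch, which matches the lower bounds in the ranges of the table (Theorem 3.3).

## 2 Preliminary

### 2.1 Hot-Feature Lookup

There are $n$ features. An update $(x,s,\pi_x)$ adds $s\ge0$ to the score of feature $x$. Every update of $x$ carries the same *pointer* $\pi_x$, an arbitrary $\ell$-bit string supplied by the caller. The total score is at most an integer $k$. A feature is *hot* if its score is at least $1$, and *cold* if its score is at most $1/2$.

In *lookup*, a query on $x$ after the stream must return $\pi_x$ if $x$ is hot, and "cold" if $x$ is cold. In *detection*, there are no pointers and the answer is "hot" or "cold". A sketch has *error* $\delta$ if, for every fixed stream and query, it answers wrongly with probability at most $\delta$. The *miss probability* is defined in the same way using only hot queries.

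### 2.2 Non-Adaptive Sketches

A sketch has $w$ buckets of $c\ell$ bits each, where $c\ge1$, and a cache of $m\ge0$ bits. A random seed, stored for free, assigns to each feature $x$ a set $P(x)$ of $d$ buckets. An update of $x$ reads and rewrites $P(x)$ and the cache, and a query reads them. Both may perform any computation on these contents, their arguments, the seed and fresh coins.

For a given seed, let $\mu(u)$ be the fraction of features $x$ with $u\in P(x)$. For $H\ge2$, the sketch is **$H$-balanced** if $w\le Hk$ and
$$\Pr_{\text{seed},\ \text{uniform }x}\big[\mu(u)\le H/k\ \text{ for all }u\in P(x)\big]\ge\tfrac12 .$$
For example, take $d$ arrays of $w_0\le n$ buckets, each addressed by a pairwise independent hash function. The $d$ functions may be correlated. By Markov's inequality, this sketch is $H$-balanced for $H=\max\{2,\ dw_0/k,\ 4dk/w_0\}$.

| Symbol | Meaning | Symbol | Meaning |
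|---|---|---|---|
| $n$ | number of features | $w$ | number of buckets |
| $k$ | bound on the total score | $c$ | slots per bucket |
| $\ell$ | bits per pointer and slot | $d$ | accesses per operation |
| $\delta=2^{-L}$ | error | $m$ | cache bits |

Logarithms are base 2. We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$.

## 3 SplitSketch Design

### 3.1 The SplitSketch Algorithm

**Rationale:** When a feature first appears, its final score is unknown, so choosing one bucket for it at that moment is unreliable. SplitSketch instead routes each small unit of score to the less loaded half of the feature's buckets. The routing rule is Park's $(k,d)$-choice [4], and splitting a key's updates by load appears in [10]. We combine these with capped Misra–Gries counters [9] and coded pointers, as in information dispersal [21].

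**Data structure:** Let $1\le d\le\sqrt L$. Put $\rho=\lceil\log L/\log d\rceil$ if $d\ge2$, and $\rho=\lceil L\rceil$ if $d=1$. For a large constant $C_0$, put
$$j=\max\{1,\lfloor d/2\rfloor\},\qquad \theta=\lceil C_0L\rceil,\qquad \Lambda=9\rho+3,\qquad w_0=\lceil k/\rho\rceil .$$
There are $d$ arrays of $w_0$ buckets. In each array, each feature has a uniform bucket and a uniform fingerprint of $b=\lceil300L/d+\log(2\rho\theta)\rceil$ bits, all independent. Pointers are encoded by a Reed–Solomon code of length $d$ and dimension $\lceil j/2\rceil$, with symbol $i$ assigned to array $i$.

A bucket holds a *load* and $200\Lambda$ entries. An entry consists of a fingerprint, a code symbol and a counter in $\{1,\dots,\theta\}$. The *level* of a bucket is its load divided by $2\theta$. A bucket of level $\Lambda$ is *full*.

**Insertion:** An update with score $s$ creates a Poisson number of *tokens*, with mean $s\theta$. Each token in turn is sent to the $j$ least loaded buckets of $P(x)$. A bucket ignores the token if the bucket is full, or if the matching counter equals $\theta$. Otherwise it increments its load and takes the first applicable step:

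1. If an entry has the token's fingerprint, increment its counter.
2. If an entry is free, fill it, with counter $1$.
3. Decrement all counters, and free the entries that reach $0$.

**Query:** Add up the counters matching $x$ in its $d$ buckets. If the sum is below $0.75j\theta$, answer "cold". Otherwise decode the pointer from the matching entries.

### 3.2 Accuracy of SplitSketch

**Lemma 3.1.** *A feature adds at most $2\theta$ to the load of any bucket. If a bucket is never full and receives $t$ tokens with some fingerprint, the final counter of that fingerprint (zero if absent) is at least $\min\{t,\theta\}-\theta/100$.*

*Proof.* Each execution of step 3 uses up $200\Lambda+1$ units of load, and the load is at most $2\theta\Lambda$. So step 3 runs $D\le\theta/100$ times.

Each execution loses at most one accepted token of a given fingerprint. Hence the number of its accepted tokens exceeds its counter by at most $D$, and is at most $\theta+D\le2\theta$. If the counter ever equals $\theta$, it ends at $\theta-D$ or more. Otherwise, in a bucket that is never full, all $t$ tokens are accepted and the counter ends at $t-D$ or more. ∎

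**Lemma 3.2.** *Let $L$ be large and $k\ge\delta^{-2}$. Fix a feature $x$ and a sequence of at most $2k\theta$ tokens. With probability at least $1-\delta/2$, no bucket of $x$ becomes full.*

*Proof.* Give a feature $y$ with $t_y$ tokens the weight $\omega_y=\min\{1,t_y/(2\theta)\}$. The weights sum to at most $k$, and $y$ raises the level of any bucket by at most $\omega_y$.

If $d=1$, the other features in the bucket of $x$ have expected weight at most $\rho$, and the Chernoff bound finishes the proof. Now let $d\ge2$ and $j'=d-j\ge d/2$.

*Short cycles.* Consider the incidence graph between the buckets and the features that have tokens, together with $x$. Suppose the ball of radius $2\rho+2$ around $x$ contains a cycle. Take a non-tree edge of a breadth-first search tree and the two tree paths to its ends, and list their features by distance from $x$. A prefix of this list consists of distinct features $x=x_0,x_1,\dots,x_i$, with $i\le2\rho+2$, such that each of $x_1,\dots,x_i$ shares a bucket with its predecessors and $x_i$ shares two. The probability of this is at most
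$$\sum_{i=1}^{2\rho+2}(2k\theta)^i\left(\frac{di}{w_0}\right)^{i+1}\le\frac{2^{O(\log^2L)}}{k}\le\frac\delta4 .$$

*Witnesses.* Fix $u\in P(x)$. A *witness* is a tree in the incidence graph, rooted at $u$ and avoiding $x$, of the following shape. Each bucket at depth $i<\rho$ has an ordered pair of child features. Each child feature has $j'$ of its other buckets as buckets at depth $i+1$. All witnesses have the same numbers $F$ of features and $V=1+j'F$ of buckets, and $V\ge d^\rho\ge L$.

The weight of a witness is the product of the weights of its features. A witness is *crowded* if the features other than $x$ that lie outside it and meet it have total weight at least $6\rho V$.

Suppose the ball is a tree and $u$ becomes full. Consider a bucket that reaches level $\Lambda-3i$, where $i<\rho$. The features that raised it from level $\Lambda-3i-3$ to that level have total weight at least $3$. By the routing rule, each has $j'$ other buckets of level at least $\Lambda-3i-3$. After excluding the parent feature ($x$ at the root), weight at least $2$ remains. So the ordered pairs of distinct remaining features have total product weight at least $1$.

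By induction on depth, the witnesses whose buckets all reach level $\Lambda-3\rho=6\rho+3$ have total weight at least $1$. Each is crowded. Indeed, since the ball is a tree, each of its buckets meets at most three features among $x$ and the witness, and no other feature meets two of its buckets.

*Counting.* Condition on $P(x)$. A candidate tree is present with probability $w_0^{-(j'+1)F}$. Independently, the outside features meeting it have expected weight at most $Vk/w_0\le\rho V$, so it is crowded with probability at most $2^{-6\rho V}$. Its features can be chosen with total weight at most $k^F$, and its buckets in at most $(2^dw_0^{j'})^F$ ways. The expected weight of crowded witnesses is therefore at most
$$(2^d\rho)^F\,2^{-6\rho V}\le(4\rho\,2^{-6\rho})^V\le16^{-V}\le\delta^4 .$$
Markov's inequality and a union bound over $u$ give total failure probability at most $\delta/4+d\delta^4\le\delta/2$. ∎

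**Theorem 3.3.** *Let $L$ be large, $k\ge\delta^{-2}$ and $1\le d\le\sqrt L$. With fully random hash functions and no cache, SplitSketch solves lookup with error $\delta$ in $O(k(L+\ell))$ bits. Its buckets have $O((L+\ell)L)$ bits if $d=1$, and*
$$O\!\left((L+\ell)\,\frac{\log L}{d\log d}\right)$$
*bits if $d\ge2$. The same holds for detection, with $\ell=0$ in these bounds.*

*Proof.* An entry has $O((L+\ell)/d+\log L)=O((L+\ell)/d)$ bits, which gives the sizes.

Fix a query $x$. For large $C_0$, Poisson tail bounds give the following with probability $1-O(\delta^2)$. There are at most $2k\theta$ tokens, and $x$ has at least $0.9\theta$ of them if hot and at most $0.6\theta$ if cold. Fix such a token sequence.

Call an array *noisy* if another feature with tokens has the same bucket and fingerprint as $x$ there. Arrays are noisy independently, each with probability at most $2\rho\theta2^{-b}\le2^{-300L/d}$. So, except with probability $2^d2^{-3L}\le\delta^2$, fewer than $d/100\le0.03j$ arrays are noisy. Assume this and the conclusion of Lemma 3.2. The total failure probability is below $\delta$.

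If $x$ is cold, its counters sum to at most $0.63j\theta$, so the answer is correct.

If $x$ is hot, let $t_i$ of its tokens go to array $i$. Considering its first $\lceil0.9\theta\rceil$ tokens gives $\sum_i\min\{t_i,\theta\}\ge0.9j\theta$. By Lemma 3.1, the counters sum to at least $0.87j\theta$. Thus at least $0.87j$ symbols are present, and fewer than $0.03j$ are wrong. The number present minus twice the number wrong is at least $\lceil j/2\rceil$, so decoding succeeds. ∎

**Discussion:** A second access reduces the bucket size exponentially, from $O(L)$ slots to $O(\log L)$. The theorem counts memory accesses rather than computation, and its constants are not tuned for practice.

## 4 Theoretical Analysis of Arbitrary Sketches

### 4.1 Packing Updates into Rounds

We view features as edges of a hypergraph on the buckets, with parallel edges allowed. We want a few matchings that repeatedly cover the same vertices, however the $d$ addresses are correlated.

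In this subsection, $d\ge2$ and edges have at most $d$ vertices. For nonnegative edge weights $f$, write $|f|$ for the total weight and $f(u)$ for the weight of edges containing $u$. The *overlap* of $f$ is the largest total weight of edges containing two given distinct vertices. A *fractional matching* has $f(u)\le1$ for all $u$.

The next two lemmas are a version of the Rödl nibble [12] in Kahn's fractional form [13]. We prove them because we need explicit dependence on $d$.

**Lemma 4.1.** *Let $q_u\in(0,1]$ and $q(X)=\prod_{u\in X}q_u$. Suppose that $f(u)\le q_u$ for all vertices, that $q(x)\ge q_0$ for all edges $x$, and that $f$ has overlap at most $\eta$. Let $W$ be a random vertex set with*
$$q(X)\le\Pr[X\subseteq W]\le(1+\gamma)q(X)\qquad\text{whenever }|X|\le2d .$$
*If $\gamma+d\eta/q_0\le1/(8d^3)$, there is a fractional matching $f'\le f/q_0$, depending on $W$ and supported inside $W$, with $\mathbb E|f'|\ge(1-\frac1{2d})|f|$.*

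*Proof.* Put $g(x)=f(x)\mathbf 1[x\subseteq W]/q(x)$, so that $\mathbb E|g|\ge|f|$. Fix $u$ and let $a=f(u)/q_u\le1$. Then $\mathbb Eg(u)\ge aq_u$, and
$$\mathbb Eg(u)^2\le(1+\gamma)\sum_{x,x'\ni u}\frac{f(x)f(x')}{q(x\cap x')}\le(1+\gamma)\Big(a^2q_u+f(u)\frac{d\eta}{q_0}\Big).$$
Hence $Y_u=g(u)-a\mathbf 1[u\in W]$ satisfies
$$\mathbb EY_u^2\le2(\gamma+d\eta/q_0)f(u)\le f(u)/(4d^3).$$

Let $s=1/(4d)$. We have $g(u)-1-s\le Y_u-s\le dY_u^2$. At each vertex, remove any weight in excess of $1+s$. The expected loss is at most $\sum_uf(u)/(4d^2)\le s|f|$. Dividing the remaining weights by $1+s$ gives $f'$. ∎

**Lemma 4.2.** *A fractional matching $f$ with overlap at most $e^{-d}/(56d^4)$ has a matching of size at least $e^{-3}|f|$ in its support.*

*Proof.* We show by induction on $i$ that overlap $\eta\le e^{-i}/(56d^4)$ gives a matching of size at least $ie^{-2i/d}|f|/(ed)$. The case $i=0$ is trivial, and $i=d$ is the lemma.

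Independently give each edge $x$ a Poisson number of marks with mean $f(x)/d$, and each vertex $u$ a Poisson number with mean $(1-f(u))/d$. The marked edges that meet no other marked edge form a matching of expected size at least $|f|/(ed)$.

Let $W$ consist of the unmarked vertices lying in no marked edge. The edges meeting a set $X$ have total weight between $\sum_{u\in X}f(u)-\binom{|X|}2\eta$ and $\sum_{u\in X}f(u)$. So Lemma 4.1 applies to $e^{-1/d}f$, with $q_u=e^{-1/d}$, $q_0=1/e$ and $\gamma=4d\eta$.

It gives $f'$ with overlap at most $e\eta$ and $\mathbb E|f'|\ge e^{-2/d}|f|$. Apply the induction hypothesis to $f'$. The union of the two matchings is a matching, and its expected size is at least the claimed bound. ∎

**Lemma 4.3.** *Let $h\ge\max\{R,(4d)^{2d}\}$, $K=h^{(4d)^d}$ and $v,\Delta\ge K$. Suppose a $d$-uniform hypergraph has at most $v$ vertices, degrees at most $\Delta$, and at least $\Delta v/h$ edges. Then it has $R$ edge-disjoint matchings, with $M\ge v/K$ edges in total, that together cover at most $100dM/R$ vertices.*

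*Proof.* A *$(j,\lambda)$-system* consists of disjoint groups of vertices, arranged in $j$ parts, and at least $\Delta v/\lambda$ of the edges, each a union of one group from every part. We treat groups as vertices. There are at most $v$ groups, and their degrees are at most $\Delta$. A random $d$-coloring of the vertices shows that a $(d,h^2)$-system exists.

*Merging.* If $j\ge2$, put $\eta=\lambda^{-2d-2}$, and call a pair of groups *tight* if it lies in more than $\eta\Delta$ edges. Suppose at least half of the edges contain a tight pair. Then some two parts supply a tight pair to at least $\Delta v/(d^2\lambda)$ edges.

The tight pairs between these parts form a bipartite graph with degrees below $1/\eta$. By König's edge-coloring theorem, it is a union of at most $1/\eta$ matchings. Keep the matching used by the most edges, keep those edges, and merge each matched pair into one group. This gives a $(j-1,\lambda^{4d})$-system.

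Repeat while possible. At the end, $\lambda\le h^{2(4d)^{d-1}}$, so $\lambda^4\le K$.

*Case $j=1$.* Groups of degree below $R$ account for at most $Rv\le\Delta v/(2\lambda)$ edges. So at least $v/(2\lambda)$ groups have degree at least $R$. Take $R$ edges from each, one for every matching.

*Case $j\ge2$.* Discard the edges containing a tight pair. Then repeatedly delete groups of degree below $\Delta/(4\lambda)$, with their edges. Give every remaining edge weight $1/\Delta$. This weighting $f$ has $|f|\ge v/(4\lambda)$ and overlap at most $\eta$.

Put each remaining group $u$ in $W$ independently with probability $q_u=f(u)\ge1/(4\lambda)$. Lemma 4.1 applies with $\gamma=0$ and $q_0=\lambda^{-2d}$. It gives $f'$ with $\mathbb E|f'|\ge\frac34|f|$ and overlap at most
$$\lambda^{-2}\le\min\{1/(2R),\ e^{-d}/(56d^4)\}.$$

Let $A$ be the set of original vertices in the groups of $W$. Then $\mathbb E|A|=d|f|$, so some outcome has $|f'|-|A|/(2d)\ge|f|/4$. For this outcome,
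$$|f'|\ge|A|/(2d)\qquad\text{and}\qquad|f'|\ge v/(16\lambda)\ge1 .$$

Use Lemma 4.2 to extract $R$ matchings in turn, each of size $\lceil|f'|/50\rceil\le|f'|$. Since $j\ge2$, each edge has weight at most the overlap. Thus weight at least $|f'|/2$ always remains, which suffices because $e^{-3}/2>1/50$. Finally, $M\ge R|f'|/50$ gives both conclusions. ∎

### 4.2 The Virtual and Real Streams

Consider an $H$-balanced sketch with $d\ge2$. Rounding up, we may take $H$ to be an integer. Set
$$R=\lceil800cd\rceil,\qquad h=24dH^2R\,(4d)^{2d},\qquad K=h^{(4d)^d},\qquad \Delta=3dHK,$$
$$N=d^{2R},\qquad T=RN^2,\qquad p=\frac1{64N\Delta T},\qquad Q=Kk .$$
Then $N,T\le d^{O(cd)}$, and $\log K$ and $\log(1/p)$ are at most $d^{O(cd)}\log H$. Assume for now that $k\ge K$ and $n\ge Q$.

**Real stream:** Choose a uniformly random *pool* of $Q$ features, and give them independent uniform pointers. For each pool feature $x$ and each *epoch* $t\in\{1,\dots,T\}$, draw an independent exponential variable $E_{x,t}$ of rate $p$. If $E_{x,t}<1$, then $x$ arrives with score $1$ at time $t-1+E_{x,t}$. This has probability between $p/2$ and $p$.

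The stream is independent of the seed. Its expected length is at most $QTp\le k/64$, so its total score exceeds $k$ with probability at most $2^{-k}$. We extend the sketch's rules arbitrarily to all inputs and memory contents. We draw its fresh coins in advance, one string for each pair $(x,t)$ and one for each query.

**Scaffold:** Call a pool feature *light* if at most $\Delta$ pool features, itself included, share a bucket with it. If all buckets of $x$ have $\mu(u)\le H/k$, the expected number of other such features is at most $dHK$. By balance and Markov's inequality, the expected fraction of light features is at least $1/4$. So with probability at least $1/8$, at least $Q/8$ are light.

In that case, apply Lemma 4.3 to the light features with $v=Hk$. We obtain a *scaffold* $I=I_1\cup\dots\cup I_R$, determined by the seed and the pool, in which each *round* $I_r$ is a matching. Its size $M$ and the set $A$ of buckets it covers satisfy
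$$M\ge Hk/K,\qquad c|A|\le M/8. \tag{1}$$

**Virtual run:** Starting from the initial memory, insert $I_1,\dots,I_R$ in order, each feature with score $1$. Each update is handed a cache content of our choice, and its output to the cache is discarded.

**Cones:** Let $q$ be a feature with $P(q)\subseteq A$. Its *cone* is the smallest subset of $I$ with two properties:

- It contains every scaffold feature sharing a bucket with $q$.
- With any member, it contains every scaffold feature of an earlier round sharing a bucket with that member.

The final virtual contents of $P(q)$ depend only on the updates in this cone.

Since each round is a matching, the number of updates influencing one bucket grows from $a$ to at most $1+da$ per round. So a cone has at most $d^{R+1}\le N$ members. Likewise, one update influences at most $d^R$ buckets. It therefore lies in the cones of at most $Rd^R\le N$ scaffold features.

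Thus each scaffold feature shares such a cone with fewer than $N^2$ others. Greedy coloring assigns each $x\in I_r$ an epoch $\tau(x)\in((r-1)N^2,rN^2]$ so that the cone of any scaffold feature has at most one member per epoch. The virtual update of $x$ uses the coins of $(x,\tau(x))$.

A real arrival is *punctual* if it is the arrival of some $x\in I$ in epoch $\tau(x)$, and *stray* otherwise. A feature is *clean* if no stray arrival touches a bucket of a member of its cone. It is *realized* if it is clean and all members of its cone arrive punctually.

**Lemma 4.4.** *Given the seed and the pool, a feature $q$ with $P(q)\subseteq A$ is clean with probability at least $63/64$, and realized with probability at least $\beta=\frac12(p/2)^N$. If $q$ is realized, its buckets end with the same contents in the real and virtual runs, provided each cone member is handed the cache content it found at its punctual arrival.*

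*Proof.* Cone members are light, so at most $N\Delta T$ pairs $(x,t)$ can make $q$ unclean. Each arrives with probability at most $p$. Punctual arrivals are independent of stray ones, which gives both probabilities.

Let $q$ be realized and let $x$ be a member of its cone. The earlier real updates touching $P(x)$ are punctual, so they come from earlier rounds and belong to the cone. Conversely, every earlier virtual update touching $P(x)$ belongs to the cone and did arrive. By induction on rounds, $x$ reads and writes the same bucket contents in both runs.

Each bucket of $P(q)$ belongs to a cone member. It is therefore touched by the same cone members, in the same order, in both runs, and by nothing else. ∎

### 4.3 Lower Bounds for Lookup

A cache lets the sketch react to the real stream, so it might try to steer realized cones away from failure. The next proof shows that a small cache cannot do this.

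**Theorem 4.5.** *There is an absolute constant $C$ such that, for $d\ge2$, $c\ge1$ and $\ell\ge8$, every $H$-balanced lookup sketch with miss probability $\delta$ satisfies*
$$\max\Big\{\delta,\ \frac{m+1}k,\ \frac kn\Big\}\ \ge\ H^{-d^{Ccd}} .$$

*Proof.* Put
$$\varepsilon=\frac{(p/(8N))^T}{256K^2T}\ \ge\ H^{-d^{O(cd)}},$$
and suppose all three quantities are below $\varepsilon$. Then Section 4.2 applies. Condition on the coins, and on a seed and pool that have a scaffold. By (1), $M\ge\max\{m,4\}$.

*Every state fails.* There are at most $2^{M\ell/8+m}$ contents of $A$ and the cache. For a fixed content, at least $M/2$ scaffold features receive their own pointers with probability at most $2^M2^{-M\ell/2}$ over the pointers. Since $\ell\ge8$, with probability at least $1-2^{-M}$ every content answers at least $M/2$ of them wrongly.

By Markov's inequality, with probability at least $15/16$ at most $M/4$ scaffold features are unclean. Both events hold with probability at least $7/8$. Fix pointers and stray arrivals for which they do. Only the punctual arrivals remain random.

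*An invariant.* Let $0\le t\le T$, and let $y=(y_{t+1},\dots,y_{T+1})$ be a sequence of cache contents. Call $q\in I$ *$(t,y)$-lost* if the following hold.

- It is clean, and its cone members with $\tau\le t$ have arrived punctually.
- Its virtual answer is wrong when those members are handed the cache contents they really found, members of each epoch $t'>t$ are handed $y_{t'}$, and the query is handed $y_{T+1}$.

Put $g_t=(p/(8N))^tM/4$. Let $\mathcal E_t$ be the event that, for every $y$, at least $g_t$ features are $(t,y)$-lost. This event is determined by time $t$, and $\mathcal E_0$ holds by the previous step.

*One epoch.* Condition on a history up to time $t-1$ satisfying $\mathcal E_{t-1}$, and fix $y=(y_{t+1},\dots,y_{T+1})$. For each cache content $z$, let $F(z)$ be the set of $(t-1,(z,y))$-lost features.

If, for some $z$, at least half of $F(z)$ have no cone member in epoch $t$, those features are $(t,y)$-lost, and there are at least $g_t$ of them. Otherwise, let $X(z)$ be the set of epoch-$t$ members of the cones of $F(z)$. Then $|X(z)|\ge g_{t-1}/(2N)$ for every $z$.

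Call a punctual arrival in epoch $t$ a *hit* if its feature lies in $X(z)$, where $z$ is the cache content it finds. Each hit makes some feature $(t,y)$-lost. Different hits give different features, because the cone of a scaffold feature has at most one member in the epoch.

Let $\zeta$ be the first time at which more than half of some $X(z)$ has arrived punctually. Since $p\le1/64$,
$$\Pr[\zeta\le t]\le\sum_z2^{|X(z)|}p^{|X(z)|/2}\le2^m4^{-g_{t-1}/(2N)}\le2^me^{-g_t/4}.$$

Before $\zeta$, by memorylessness, hits occur at rate at least $pg_{t-1}/(4N)=2g_t$, whatever the cache holds. Let $Y(s)$ count the hits by time $t-1+s$. Then $\exp\big(-Y(s)+2(1-1/e)g_ts\big)$, stopped when $\zeta$ is reached, is a supermartingale for $s\in[0,1]$. Hence
$$\Pr[\zeta>t,\ Y(1)<g_t]\le e^{g_t-2(1-1/e)g_t}\le e^{-g_t/4}.$$

*Conclusion.* By (1), $g_T\ge64KT\varepsilon k\ge64T(m+1)$. A union bound over $t$ and $y$ shows that $\mathcal E_T$ fails with probability at most
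$$T\,2^{mT}\,2^{m+1}e^{-g_T/4}\le1/4 .$$
If $\mathcal E_T$ holds, take $y_{T+1}$ to be the final real cache. By Lemma 4.4, the real run misses at least $g_T$ hot features.

The expected number of misses is therefore at least
$$\tfrac18\cdot\tfrac78\cdot\tfrac34\cdot64K\varepsilon k>4\varepsilon Q .$$
But the real stream is independent of the seed, so this expectation is at most $(\delta+2^{-k})Q<2\varepsilon Q$, a contradiction. ∎

Because the theorem tolerates a cache, we can remove the balance assumption by caching the popular buckets.

**Theorem 4.6.** *There is an absolute constant $C'$ such that, for $d\ge2$, $c\ge1$, $\ell\ge8$ and $\sigma\ge1$, every lookup sketch with $w\le\sigma k$ and miss probability $\delta$ satisfies*
$$\max\Big\{\delta,\ \frac{m+1}k,\ \frac kn\Big\}\ \ge\ (\sigma dc\ell)^{-d^{C'cd^2}} .$$

*Proof.* We may assume $n\ge k$. Put $D=d^{Ccd}$, $H_0=\sigma dc\ell$ and $H_{i+1}=H_i^{D+2}$. A feature has only $d$ buckets. So for some $0\le i<2d$, the probability over the seed and a uniform $x$ that some $u\in P(x)$ has $H_i<k\mu(u)\le H_{i+1}$ is at most $1/2$.

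Move every bucket with $k\mu(u)>H_{i+1}$ into the cache. Since $\sum_u\mu(u)=d$, this adds at most $dc\ell k/H_{i+1}\le kH_i^{-D-1}$ bits. Replace the removed accesses by dummy accesses to position $x\bmod k$ in $d$ new arrays of $k$ buckets. Dummy buckets have $\mu\le2/k$.

The new sketch gives the same answers and is $H_i$-balanced. By Theorem 4.5, the maximum in the statement is at least
$$H_i^{-D}-H_i^{-D-1}\ge\frac1{H_{2d}}=H_0^{-(D+2)^{2d}}. \qquad\blacksquare$$

**Discussion:** Take $\ell=\lceil\log k\rceil$, $\delta=k^{-1/2}$, $n\ge k^2$, $O(k)$ slots and a cache of at most $k^{0.9}$ bits.

- With two accesses, the optimal bucket size is $\Theta(\log\log k)$ for arbitrary hashing. Thus no encoding improves the order of the classical two-choice bound.
- With $c=1$ and $2^{\sqrt L}$-balanced hashing, the optimal number of accesses is $\Theta(\log\log k/\log\log\log k)$.
- With $c=1$ and arbitrary hashing, $\Omega\big(\sqrt{\log\log k/\log\log\log k}\big)$ accesses are necessary.

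### 4.4 Lower Bound for Detection

A sketch might avoid storing pointers by choosing the embedding addresses itself. It must still recognize hot features.

**Theorem 4.7.** *There is an absolute constant $C''$ such that the following holds. Let $d\ge2$, $c\ge1$, $k\ge1/\delta$ and $n\ge k/\delta$. If an $H$-balanced detection sketch without a cache has error $\delta=2^{-L}$ and buckets of at most $cL$ bits, then*
$$\delta\ge H^{-d^{C''cd}} .$$

*Proof.* It suffices to refute $\delta<(\beta/(224K^2))^8$, with $\beta$ from Lemma 4.4. Under this assumption, Section 4.2 applies.

Fix the seed and the coins. For each integer $M\ge Hk/K$, consider all sets $A$ of at most $M/(8c)$ buckets, with all their contents. The number of sets is at most $K^M(1+1/K)^w\le(eK)^M$, and each has at most $\delta^{-M/8}$ contents.

Each choice determines the set $Z$ of features $q$ with $P(q)\subseteq A$ that are answered "hot". Suppose $|Z|\le\sqrt\delta\,n$, and let $s=\lceil M/2\rceil$. Since $Q/M\le K^2$, the pool contains at least $s$ members of $Z$ with probability at most
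$$\binom Qs\delta^{s/2}\le(2eK^2\sqrt\delta)^{M/2}.$$
Summing over all choices gives at most $\sum_{M\ge1}(7K^2\delta^{1/8})^M\le1/31$.

Hence, with probability at least $1/8-1/31>1/16$, a scaffold exists and its virtual run has one of two outcomes:

- At least $M/2\ge Q/(2K^2)$ scaffold features are answered "cold".
- We have $|Z|>\sqrt\delta\,n$. Since $Q\le K\delta n$, at least $\sqrt\delta\,n/2$ members of $Z$ lie outside the pool.

By Lemma 4.4, each of these features is realized with probability at least $\beta$, and its real answer is then wrong. Let $X_1$ count the real hot features answered "cold", and let $X_2$ count the features outside the pool answered "hot". Then
$$\frac{\beta\sqrt\delta}{32}\le\mathbb E\Big[\frac{X_1}Q+\frac{X_2}n\Big]\le2(\delta+2^{-k})\le4\delta .$$
So $\delta\ge(\beta/128)^2$, a contradiction. ∎

**Discussion:** The proof uses only updates of score $1$, so it applies to insertion-only membership filters, even with two-sided error. Consider $2^{\sqrt L}$-balanced filters without a cache, with buckets of at least $L$ bits, in the range of the table's last row. Their optimal cost is $\Theta(L\log L/\log d)$ bits accessed per operation.

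### 4.5 One Access

For HotSketch's own access pattern, a direct argument suffices.

**Proposition 4.8.** *Let $d=1$, $m=0$, $\ell\ge8$, $wc\le\sigma k$ with $\sigma\ge1$, $k\ge18c$ and $n\ge19\sigma k$. Every lookup sketch has miss probability at least $\frac18(38\sigma)^{-9c}$.*

*Proof.* Let $R=\lceil8c\rceil\le9c$, and fix $Q=\lceil18\sigma k\rceil\ge2Rw$ features. Insert a uniformly random $k$-subset of them, with score $1$ and uniform pointers.

For every seed, at least half of the $Q$ features lie in buckets assigned at least $R$ of them. So a random inserted feature lies in a bucket with at least $R$ inserted features with probability at least
$$\tfrac12\big((k-R)/Q\big)^R\ge\tfrac12(38\sigma)^{-9c}.$$
A bucket with $M\ge R$ inserted features answers at least half of them correctly with probability at most $2^{c\ell+M-M\ell/2}\le1/2$. It therefore misses at least a quarter of them in expectation. ∎

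## 5 Related Work

### 5.1 Sketches and Filters

HotSketch is a bucketed form of Space-Saving [17]. It fits our model, as do Count-Min [18], blocked Bloom filters [19] and two-choice Bloom filters [20]. Park's analysis [4] already exhibits the $\log d$ gain from splitting, for unit balls. Theorem 3.3 obtains that gain for interleaved weighted updates with evictions, using a weighted form of the witness trees of [3, 11].

Non-adaptivity is essential to our lower bounds. De-amortized cuckoo hashing [16] chooses addresses from what it has read, and stores $k$ keys with $O(1)$ accesses per operation with high probability.

### 5.2 Lower-Bound Techniques

Larsen, Nelson and Nguyen [6] also convert a seed-dependent hard input into an oblivious one, at a cost in error probability. They concentrate all updates on one probe set, which costs a power of the memory size per update. Our cones cost an amount independent of $k$.

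Dependency cones are used for upper bounds in local algorithms [14]. A union bound over memory states appears in the choice–memory trade-off of Alon, Gurel-Gurevich and Lubetzky [15].

## 6 Conclusion

In the ranges of Section 1.3, a one-access sketch needs $\Theta(\log(1/\delta))$ slots per bucket. A second access reduces this to $\Theta(\log\log(1/\delta))$. With balanced hashing, $d$ accesses save a further factor of $\Theta(d\log d)$, and no encoding saves more.

Two gaps remain. For unbalanced hashing and growing $d$, our bounds on $c$ differ by a factor $d$. For detection, our lower bound assumes balanced hashing and no cache. All results concern worst-case streams fixed in advance, and we make no claim about model quality on particular datasets.

## References

[1] H. Zhang, Z. Liu, B. Chen, Y. Zhao, T. Zhao, T. Yang, B. Cui. CAFE: Towards compact, adaptive, and fast embedding for large-scale recommendation models. *Proc. ACM Manag. Data* 2(1), 2024. arXiv:2312.03256.

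[2] Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.

[3] B. Vöcking. How asymmetry helps load balancing. *J. ACM*, 2003.

[4] G. Park. A generalization of multiple choice balls-into-bins: Tight bounds. arXiv:1201.3310.

[5] Y. Kanizo, D. Hay, I. Keslassy. Optimal fast hashing, *INFOCOM* 2009; Access-efficient balanced Bloom filters, *Computer Communications*, 2013.

[6] K. G. Larsen, J. Nelson, H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. *STOC* 2015.

[7] K. G. Larsen, R. Pagh, G. Persiano, T. Pitassi, K. Yeo, O. Zamir. Optimal non-adaptive cell probe dictionaries and hashing. arXiv:2308.16042.

[8] Y. Hu, J. Kuszmaul, W. Kuszmaul, J. Liang. Nearly tight bounds for deterministic dynamic dictionaries. arXiv:2612.29784.

[9] J. Misra, D. Gries. Finding repeated elements. *Sci. Comput. Program.*, 1982.

[10] M. A. U. Nasir et al. The power of both choices: Practical load balancing for distributed stream processing engines. *ICDE* 2015.

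[11] R. Cole et al. On balls and bins with deletions. *RANDOM* 1998.

[12] V. Rödl. On a packing and covering problem. *European J. Combin.*, 1985.

[13] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Struct. Algorithms*, 1996.

[14] H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS* 2008.

[15] N. Alon, O. Gurel-Gurevich, E. Lubetzky. Choice-memory tradeoff in allocations. *Ann. Appl. Probab.*, 2010.

[16] Y. Arbitman, M. Naor, G. Segev. De-amortized cuckoo hashing: Provable worst-case performance and experimental results. *ICALP* 2009.

[17] A. Metwally, D. Agrawal, A. El Abbadi. Efficient computation of frequent and top-k elements in data streams. *ICDT* 2005.

[18] G. Cormode, S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 2005.

[19] F. Putze, P. Sanders, J. Singler. Cache-, hash- and space-efficient Bloom filters. *WEA* 2007.

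[20] S. Lumetta, M. Mitzenmacher. Using the power of two choices to improve Bloom filters. *Internet Math.*, 2007.

[21] M. O. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. *J. ACM*, 1989.
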